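# Reciprocation Converges: A Proof by Nested Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network often treat their neighbors according to how they have been treated. Polevoy, de Weerdt and Jonker modeled this behavior and used Perron–Frobenius theory to prove that it stabilizes. Their main theorem concerns synchronous agents on a connected graph, each giving positive weight to her neighborhood, under a condition that excludes alternation. It asserts geometric convergence and describes how the limits depend on the agents' kindness. We derive the whole theorem from one elementary lemma about nested segments, which treats both reciprocation attitudes together. The proof uses no matrices and quotes no convergence theorem for averaging processes. All it needs to know about an odd cycle is that any coloring with two colors gives some two neighbors the same color. It also provides an explicit error bound.

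**Keywords:** reciprocation, fixed, floating, network, convergence, nested segments, elementary proof

## 1 Introduction

To predict a long reciprocal interaction, one needs to know whether the actions settle and whose inclinations determine the outcome. In the model of Polevoy, de Weerdt and Jonker [8], an action is a weighted average of what the agent last received and of a personal term. This term is her kindness if she is *fixed*, and her own previous action if she is *floating*. Their main result [8, Theorem 6] answers both questions for synchronous agents on a connected graph. It assumes that everyone gives positive weight to her neighborhood, and that the graph has an odd cycle or some floating agent gives positive weight to her own previous action.

The proof in [8] builds a matrix indexed by the directed edges. It shows that the matrix is irreducible and aperiodic, infers that it is primitive, and invokes the Perron–Frobenius theorem and the asymptotics of matrix powers. Fixed agents require a second matrix, a bound on its spectral radius and a matrix series. One can replace the spectral theory by Doeblin's contraction argument, but the usual form of that argument still needs the work of showing that some power of the matrix is positive.

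We avoid that work by following the total that each agent receives. The smallest odd cycle shows the idea.

**Example 1.** Three colleagues react to one another and to the group, with no personal term, and their actions lie in $[0,1]$. At least two of them receive an average of at least $1/2$, or at least two receive an average of at most $1/2$. In the first case, each of the two returns a share of what she receives to the other, round after round. They also pass a share to the third colleague, so soon all the actions are a definite distance from $0$. In the second case, the actions move away from $1$ in the same way. Either way, their range shrinks.

Section 2 recalls the model, and Section 3 states and proves the theorem. Section 4 shows that the condition excluding alternation cannot be dropped. Section 5 credits the ideas used.

The contribution is a short, self-contained proof of every assertion of [8, Theorem 6], with an explicit error bound. The model, the theorem and the formula for the common limit are due to [8].

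## 2 Modeling Reciprocation

### 2.1 Basic

The agents $N=\{1,\dots,n\}$, $n\ge2$, are the vertices of a connected undirected graph $G$. The set $E$ contains both orientations of each edge. Agent $i$ has neighborhood $\mathrm N(i)$, degree $d(i)$, *kindness* $k_i\in\mathbb R$, and *reciprocation coefficients* $r_i,r_i'\ge0$ such that

$$c_i := 1-r_i-r_i'\ge 0 .$$

The agents are *synchronous*: all of them act at each time $t=0,1,2,\dots$. For $(i,j)\in E$, the action of $i$ on $j$ is a real number $x_{i,j}(t)$. The total that $i$ receives is

$$\mathrm{got}_i(t):=\sum_{j\in \mathrm N(i)}x_{j,i}(t).$$

### 2.2 Reciprocation

**Definition 1** ([8]). The *interaction* starts from $x_{i,j}(0)=k_i$ and proceeds by

$$x_{i,j}(t+1)=c_i\,z_{i,j}(t)+r_i\,x_{j,i}(t)+r_i'\,\frac{\mathrm{got}_i(t)}{d(i)},\tag{1}$$

where the personal term is

$$z_{i,j}(t):=\begin{cases}k_i&\text{if $i$ is fixed},\\ x_{i,j}(t)&\text{if $i$ is floating}.\end{cases}$$

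The two attitudes coincide when $c_i=0$. As in [8, Section 5], such an agent counts as floating, so every fixed agent has $c_i>0$.

### 2.3 Clarifications

We keep the graph, the coefficients and the attitudes unchanged throughout, but we will vary the other data.

**Definition 2.** A *run* is any solution of (1), with arbitrary kindness values and arbitrary initial actions.

A run shifted in time is a run. Since (1) is linear, a linear combination of runs is a run, whose kindness values are the same combination of the original ones. The weights in (1) sum to $1$, so the constant $1$ is a run with all kindness values $1$. Thus, applying a map $u\mapsto\alpha u+\beta$ to all the actions and kindness values turns a run into a run.

## 3 Multi-Agent Interaction

Let $\varepsilon\in(0,1]$ be the smallest positive number among all the $c_i$ and all the $r_i'/d(i)$. With $D$ denoting the diameter of $G$, put

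$$m:=D+2,\qquad \delta:=\varepsilon^m/2,\qquad K:=\max_i k_i-\min_i k_i .$$

**Theorem 1.** *Consider the synchronous interaction on a connected graph, with $r_i'>0$ for every agent $i$. Suppose that the graph has an odd cycle, or that $r_i+r_i'<1$ for some agent $i$. Then, for every $(i,j)\in E$, the limit $L_{i,j}=\lim_{t\to\infty}x_{i,j}(t)$ exists, and*

$$|x_{i,j}(t)-L_{i,j}|\le 2K(1-\delta)^{\lfloor t/m\rfloor}.\tag{2}$$

*(a) If all the agents are floating, every limit equals*

$$L=\frac{\sum_{i\in N}\frac{d(i)}{r_i+r_i'}\,k_i}{\sum_{i\in N}\frac{d(i)}{r_i+r_i'}},\tag{3}$$

*a convex combination of all the kindness values with strictly positive weights.*

*(b) If the set $F$ of fixed agents is nonempty, then $L_{i,j}=\sum_{h\in F}w^h_{i,j}k_h$, where the weights $w^h_{i,j}$ are strictly positive, sum to $1$ over $h\in F$, and do not depend on the kindness values. In particular, the kindness of the floating agents has no effect on the limits, and if all the fixed agents have kindness $k$, then every limit is $k$.*

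In [8, Theorem 6], the agent with $r_i+r_i'<1$ has to be floating. Here she may have either attitude, so Theorem 1 contains that result.

We make the assumptions of the theorem for the rest of this section. The proof rests on one inequality. If the initial actions of a run and the kindness values of its fixed agents are nonnegative, then so are all its actions. Keeping only the last term of (1) then gives

$$\mathrm{got}_j(t+1)\ \ge\ x_{i,j}(t+1)\ \ge\ \varepsilon\,\mathrm{got}_i(t)\qquad\text{for all }(i,j)\in E.\tag{4}$$

**Lemma 1.** *Consider a run in which the fixed agents, if there are any, all have the same kindness $k$. Let $I(t)$ be the smallest closed segment that contains all the actions at time $t$, and also $k$ if a fixed agent exists. Then $I(t+1)\subseteq I(t)$, and the lengths satisfy*

$$|I(t)|\le(1-\delta)^{\lfloor t/m\rfloor}\,|I(0)| .$$

*Proof.* The segments are nested because (1) is a convex combination of points of $I(t)$. Since we may shift time, it suffices to show that $|I(m)|\le(1-\delta)|I(0)|$. This is clear if $I(0)$ is a point, and otherwise we rescale so that $I(0)=[0,1]$. We are still free to reflect the run by $u\mapsto1-u$, and (4) holds whether or not we do.

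We first find an agent $b$ such that

$$\mathrm{got}_b(t)\ge\varepsilon^t/2\qquad\text{for all }t\ge1.\tag{5}$$

*Case 1: some agent $a$ has $c_a>0$.* Choose $a$ to be fixed if a fixed agent exists, and let $b$ be a neighbor of $a$. Reflecting if necessary, assume that $z_{a,b}(0)\ge1/2$. In particular, $k\ge1/2$ if a fixed agent exists. By (1), we have $x_{a,b}(t+1)\ge\varepsilon z_{a,b}(t)$. Since $z_{a,b}(t+1)$ equals either $z_{a,b}(t)$ or $x_{a,b}(t+1)$, induction gives $z_{a,b}(t)\ge\varepsilon^t/2$. Hence $\mathrm{got}_b(t+1)\ge x_{a,b}(t+1)\ge\varepsilon^{t+1}/2$.

*Case 2: every $c_i$ is $0$.* Then no agent is fixed, and $G$ has an odd cycle. Color each agent $i$ according to whether or not $\mathrm{got}_i(0)/d(i)\ge1/2$. Some two neighbors $a,b$ on the odd cycle have the same color. Reflecting if necessary, assume that both their averages are at least $1/2$, and hence so are $\mathrm{got}_a(0)$ and $\mathrm{got}_b(0)$. Applying (4) to $(a,b)$ and $(b,a)$ shows by induction that $\mathrm{got}_a(t)$ and $\mathrm{got}_b(t)$ are both at least $\varepsilon^t/2$.

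This proves (5). By (4) and induction on $\ell$, every agent $i$ at distance $\ell$ from $b$ has $\mathrm{got}_i(t)\ge\varepsilon^t/2$ for all $t>\ell$. At $t=D+1$ this covers all the agents, so by (4), every action at time $m=D+2$ is at least $\varepsilon^m/2=\delta$. If a fixed agent exists, we also have $k\ge1/2\ge\delta$. Therefore $I(m)\subseteq[\delta,1]$. ∎

*Proof of Theorem 1.* **All the agents are floating.** By Lemma 1, the segments $I(t)$ shrink to a single point $L$. This is the limit of every action, and (2) holds because $|I(0)|=K$. To find $L$, sum (1) over the neighbors $j$ of $i$ and rearrange:

$$\sum_{j\in \mathrm N(i)}\frac{x_{i,j}(t+1)-x_{i,j}(t)}{r_i+r_i'}=\mathrm{got}_i(t)-\sum_{j\in \mathrm N(i)}x_{i,j}(t).$$

The right sides sum to zero over $i$, since each action is given once and received once. So $\sum_{(i,j)\in E}x_{i,j}(t)/(r_i+r_i')$ does not depend on $t$. Equating its value at $t=0$ with its limit gives (3).

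**Some agent is fixed.** Lemma 1 with $k=0$ implies:

> $(*)$ A run in which all the fixed agents have kindness $0$ tends to $0$ geometrically.

The differences $x_{i,j}(t+1)-x_{i,j}(t)$ form such a run. They are therefore summable, and the limits $L_{i,j}$ exist. Like all the actions, the limits lie in $[\min_i k_i,\max_i k_i]$, and letting $t\to\infty$ in (1) shows that they form a run that is constant in time, with the original kindness values. Thus $x_{i,j}(t)-L_{i,j}$ is a run with kindness $0$ that starts in $[-K,K]$, and Lemma 1 gives (2).

For $h\in N$, let $w^h_{i,j}$ be the limits of the interaction in which $k_h=1$ and every other kindness is $0$. By linearity, $L_{i,j}=\sum_{h\in N}w^h_{i,j}k_h$. Setting all the kindness values to $1$ shows that $\sum_{h\in N} w^h_{i,j}=1$. If $h$ is floating, then $w^h_{i,j}=0$ by $(*)$.

Finally, let $h$ be fixed. The interaction defining $w^h$ is nonnegative, and each neighbor of $h$ receives at least $c_h>0$ at every time $t\ge1$. Letting $t\to\infty$ in (4) gives

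$$\lim_{t\to\infty}\mathrm{got}_j(t)\ \ge\ w^h_{i,j}\ \ge\ \varepsilon\lim_{t\to\infty}\mathrm{got}_i(t)\qquad\text{for all }(i,j)\in E .$$

Since $G$ is connected, every agent receives a positive total in the limit, and so every $w^h_{i,j}$ is positive. ∎

**Example 2.** Give the colleagues of Example 1 the kindness values $0$, $1/2$ and $1$. At time $0$ they receive the averages $3/4$, $1/2$ and $1/4$, so the first two can serve as $a$ and $b$ in Case 2. All three have degree $2$ and $r_i+r_i'=1$, so by (3), every action tends to $1/2$.

## 4 Additional Notes

The condition excluding alternation cannot be dropped. If it fails, then $G$ is bipartite and every $c_i$ is $0$. Give one side kindness $0$ and the other side kindness $1$. Each agent then returns the single value that she has just received, and the sides exchange $0$ and $1$ forever. So, for synchronous agents on a connected graph with all $r_i'>0$, the condition holds exactly when the interaction converges for every choice of kindness values.

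The bound (2) depends on the graph only through its degrees and diameter. The length of the odd cycle plays no role, because the proof uses only one of its edges. We do not claim that the bound is sharp.

## 5 Related Work

The closest work is [8], and several ingredients come from there. It uses nested segments for two floating agents and consecutive differences for two fixed agents, before turning to matrices for general networks. The weights $1/(r_i+r_i')$ in our conserved sum are the left eigenvector found in that paper. Convergence with a fixed agent and no odd cycle is also stated there, as a separate result [8, Proposition 4].

Viewed on the directed edges, (1) is an averaging process of the DeGroot or Friedkin–Johnsen type. Proskurnikov and Tempo [9] survey the convergence criteria for these processes. The standard elementary route first deduces a positive matrix power from irreducibility and aperiodicity, and then applies the contraction argument of Markov and Doeblin; see [6, Proposition 1.7 and Theorem 4.9] and the recent discussion in [4]. Shrinking the range by a constant factor is that classical idea. It is also known that contraction requires less than a positive power, which is the subject of scrambling matrices [1, 5].

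Spreading a lower bound along paths is standard in consensus proofs such as [2], whose basic setting gives every variable a positive weight on its own previous value. In Case 2 of Lemma 1 no action has such a weight, and the two equally colored neighbors take its place. Comparing with the midpoint and reflecting is familiar from the oscillation estimates of De Giorgi and Moser [3, 7].

What we add is the way these devices are combined. Inequality (4) lets us work on $G$ itself, a single edge with equally colored ends replaces the analysis of periods, and including $k$ in the segment lets one lemma serve both attitudes.

## 6 Conclusions and Future Work

Under the assumptions of Theorem 1, reciprocation converges because some agent keeps receiving a definite amount and passes part of it on. For floating agents, the common limit follows from the balance between giving and receiving. When fixed agents are present, linearity reduces convergence to the case of zero kindness, and inequality (4) shows that every fixed agent influences every limit.

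We have treated only synchronous agents. When agents act at different times, the weighted sum behind (3) need not be conserved, and it would be interesting to know which schedules admit a comparably simple formula for the limit.

## References

[1] M. Akelbek and S. Kirkland. Coefficients of ergodicity and the scrambling index. *Linear Algebra and its Applications*, 430:1111–1130, 2009.

[2] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Convergence in multiagent coordination, consensus, and flocking. In *Proceedings of the 44th IEEE Conference on Decision and Control*, pages 2996–3000, 2005.

[3] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Memorie della Accademia delle Scienze di Torino* (3), 3:25–43, 1957.

[4] P. Forré. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353, 2026.

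[5] J. Hajnal. Weak ergodicity in non-homogeneous Markov chains. *Proceedings of the Cambridge Philosophical Society*, 54:233–246, 1958.

[6] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

[7] J. Moser. A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 13:457–468, 1960.

[8] G. Polevoy, M. de Weerdt, and C. Jonker. Towards decision support in reciprocation. arXiv:1601.07965, 2016. Extended abstract: The convergence of reciprocation. In *Proceedings of AAMAS 2016*, pages 1431–1432.

[9] A. V. Proskurnikov and R. Tempo. A tutorial on modeling and analysis of dynamic social networks. Part I. *Annual Reviews in Control*, 43:65–79, 2017.
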